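\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=2.4cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Kc}{\mathcal{K}}
\newcommand{\ND}{N_{\mathcal{D}}}
\newcommand{\kd}{\mathrm{Kdisc}}
\newcommand{\ee}{\mathbf{e}}
\newcommand{\dd}{\,\mathrm{d}}
\DeclareMathOperator*{\mean}{mean}

\title{\textbf{One Counting Argument for the Power of\\ Kernel Hypothesis Tests}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short, self-contained proof of the uniform separation rates of \citet{schrab25} for the MMD, HSIC and KSD tests. It covers the kernel and $L^2$ metrics, permutations and the wild bootstrap, pooling and aggregation, and the efficient, private and robust tests, with logarithmic dependence on both test errors. The two metrics are special cases of one power condition, which is proved by counting the terms of a moment expansion. No quantile bound is needed, and no concentration inequality is imported.
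\end{abstract}

The main result of \citet[Figure 1 and Sections 4--6]{schrab25} is a family of uniform separation rates for tests based on the Maximum Mean Discrepancy (MMD), the Hilbert--Schmidt Independence Criterion (HSIC) and the Kernel Stein Discrepancy (KSD). We prove all of these rates, for the same tests, in the slightly stronger form of Table~\ref{tab}. They follow from one statement: if the kernel is bounded by $K$, and its absolute value integrates to at most $A$ in one argument, then the test is powerful once
\[
\kd^2\ \gtrsim\ \frac{\sqrt{AK}}{N}\,\log\frac{e}{\alpha\beta}.
\]
Taking $A=K$ gives the kernel metric rates. Taking $A\asymp1$ and $K\asymp\lambda^{-d}$, for a bandwidth $\lambda$, gives the $L^2$ rates. The level, privacy and minimax lower bound results that \citet{schrab25} quotes from other papers are separate statements, which we neither use nor reprove.

Section~\ref{sec:tests} defines the tests, and Section~\ref{sec:variants} their adaptive and constrained versions. Section~\ref{sec:power} states the power results and compares their proof with earlier ones. Section~\ref{sec:open} lists open problems. Complete proofs are in Appendix~\ref{sec:proofs}.

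Throughout, $\alpha,\beta\in(0,1)$ are the level and the target type II error, and
\[
t=\log\bigl(e/(\alpha\beta)\bigr).
\]
In the usual range $\alpha,\beta\le1/e$, we have $t\le3\max\{\log(1/\alpha),\log(1/\beta)\}\le3\log(1/\alpha)\log(1/\beta)$. These are the two factors appearing in \citet{schrab25}. Constants hidden by $\lesssim$, $\gtrsim$ and $\asymp$ depend only on the parameters allowed in the theorem at hand. We write $\|X\|_m=(\E|X|^m)^{1/m}$.

\begin{table}[h]
\centering\small
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{lll}
\toprule
 & Kernel metric & $L^2$ metric (MMD and HSIC)\\
\midrule
Standard & $\sqrt{t/N}$ & $(t/N)^{2s/(4s+d)}$\\
Efficient & $\sqrt{t/\ND}$ & $(t/\ND)^{2s/(4s+d)}$\\
Adaptive & $\sqrt{(t+\log|\Kc|)/\ND}$ & $((t+\log\log\ND)/\ND)^{2s/(4s+d)}$\\
Private, robust & $\sqrt{t/N}+\tau$ & $(t/N)^{2s/(4s+d)}+(\tau/\sqrt N)^{s/(2s+d)}+\tau^{2s/(2s+d)}$\\
\bottomrule
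\end{tabular}
\caption{Rates proved here. A design $\D$ has $\ND\ge|\D|/(2N)$. We have $\tau=t/(N\xi)$ under privacy and $\tau=r/N$ under corruption of $r$ observations. The first three rows also hold for KSD, with $L^2$ exponent $s/(2s+\min\{d+2,5d/2\})$.}
\label{tab}
\end{table}

\section{Kernel hypothesis testing}
\label{sec:tests}

\subsection{Two-sample, independence and goodness-of-fit frameworks}

Kernels are measurable and positive semi-definite, $\phi$ and $\chi$ denote feature maps of $k$ and $\ell$, and $N\ge4$. Each framework has a \emph{base kernel} $\kappa$, one or two \emph{reference laws}, i.i.d.\ \emph{units} $W_1,\dots,W_n$, and a feature map $\Phi$ on units.

\paragraph{Two-sample testing.}
We observe independent i.i.d.\ samples $(X_i)_{i\le N_1}$ from $P$ and $(Y_i)_{i\le N_2}$ from $Q$. The reference laws are $P$ and $Q$, and
\[
\kappa=k,\qquad n=N=\min(N_1,N_2),\qquad W_i=(X_i,Y_i),\qquad \Phi(W_i)=\phi(X_i)-\phi(Y_i).
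\]

\paragraph{Independence testing.}
We observe $N$ i.i.d.\ pairs $Z_i=(X_i,Y_i)$. The reference laws are $P_{XY}$ and $P_X\otimes P_Y$. We set $\kappa=k\otimes\ell$, $n=\lfloor N/2\rfloor$, and
\[
W_i=(Z_i,Z_{i+n}),\qquad \Phi(W_i)=\tfrac12\bigl(\phi(X_i)-\phi(X_{i+n})\bigr)\otimes\bigl(\chi(Y_i)-\chi(Y_{i+n})\bigr).
\]

\paragraph{Goodness-of-fit testing.}
We observe $n=N$ i.i.d.\ points $W_i=X_i$ from the reference law $Q$, and the model has density $p$ on $\R^d$. Here $\Phi$ is a feature map of the Stein kernel
\[
\kappa(x,y)=\sum_{i=1}^d\bigl(\partial_i\log p(x)+\partial_{x_i}\bigr)\bigl(\partial_i\log p(y)+\partial_{y_i}\bigr)k(x,y).
\]

\paragraph{Discrepancy and core.}
In the three frameworks, $\kd=\|\E\Phi(W_1)\|$ is the MMD, HSIC and KSD, respectively. The analysis depends on two numbers $0<A\le K$ such that
\begin{equation}\label{eq:AK}
|\kappa(z,z')|\le K\qquad\text{and}\qquad\int|\kappa(z,\cdot)|\dd\Pi\le A
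\end{equation}
for all $z,z'$ and each reference law $\Pi$. The \emph{core} $h(w,w')=\langle\Phi(w),\Phi(w')\rangle$ expands as a linear combination of values of $\kappa$, whose coefficients have absolute sum at most $4$. Let $\bar h$ be the sum of the absolute values of these terms. Then
\begin{equation}\label{eq:core}
|h|\le\bar h\le4K,\qquad \E\,\bar h(w,W_1)\le4A\ \text{ for all }w,\qquad \kd^2=\E\,h(W_1,W_2)\le4A.
\end{equation}

\subsection{Statistics, bootstrap and test}

\paragraph{Design statistics.}
A design $\D$ is a non-empty set of pairs $(i,j)$ of distinct indices in $\{1,\dots,n\}$. Let $g_i$ be the number of its pairs containing $i$, and let $g=\max_ig_i$. The statistic and its effective sample size are
\begin{equation}\label{eq:U}
U=\frac1{|\D|}\sum_{(i,j)\in\D}h(W_i,W_j),\qquad \ND=\min\Bigl\{\sqrt{|\D|},\ \frac{|\D|}{g}\Bigr\}.
\end{equation}
As $|\D|\le n^2$ and $g\le2n$, we have $|\D|/(2N)\le\ND\le N$. The full design has $\ND=n/2$. A random design independent of the data is handled by conditioning on it.

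\paragraph{Complete statistics.}
The complete U-statistic, also written $U$, averages $h$ over all ways of forming two units from distinct observations. This is the usual two-sample statistic for MMD and the usual fourth-order one for HSIC. Allowing repeated indices, here or in the full design, gives a V-statistic $V\ge0$. For all of these we set $\ND=n/2$. A fraction $O(1/N)$ of index tuples contain a repetition, so on every dataset, resampled or not,
\begin{equation}\label{eq:UV}
|V-U|\lesssim K/N.
\end{equation}

\paragraph{Bootstrap.}
The wild bootstrap applies to \eqref{eq:U} and its V-statistic. It multiplies $h(W_i,W_j)$ by $\epsilon_i\epsilon_j$, for i.i.d.\ uniform signs $\epsilon_i$. The permutation method applies to every MMD and HSIC statistic. It uniformly permutes the merged sample (MMD) or the $Y_i$'s (HSIC).

\paragraph{Test.}
Let $T_0$ be the observed statistic and let $T_1,\dots,T_R$ come from independent resamples, where $R+1\ge1/\alpha$. The test rejects when
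\begin{equation}\label{eq:test}
1+\#\{b\ge1:T_b\ge T_0\}\le\alpha(R+1),
\end{equation}
that is, when $T_0$ exceeds the $(1-\alpha)$-quantile of $T_0,\dots,T_R$. The subscripts $0$ and $1$ have the same meaning for $U$ and $V$.

\section{Adaptive methods and testing constraints}
\label{sec:variants}

\paragraph{Aggregation.}
Fix weights $w_j>0$ with $\sum_jw_j\le1$. An aggregated test \citep{albert,mmdagg} runs its $j$-th test at an adjusted level of at least $\alpha w_j$, with $R+1\ge1/(\alpha w_j)$, and rejects if any of them does. Its type II error is thus at most that of the $j$-th test at level $\alpha w_j$, for each $j$.

\paragraph{Kernel pooling.}
Statistics $T^\kappa$, for $\kappa$ in a fixed finite collection $\Kc$ of base kernels, are pooled by their mean, their maximum, or the fuse function $\nu^{-1}\log\mean_\kappa e^{\nu T^\kappa}$ of \citet{biggs}. For HSIC, $\Kc$ is a collection of products $k\otimes\ell$. Fuse lies between $\max_\kappa T^\kappa-\nu^{-1}\log|\Kc|$ and $\max_\kappa T^\kappa$. Like \citet{schrab25}, we take $\nu\ge\max(N,\log|\Kc|)$.

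\paragraph{Sensitivity.}
The private and robust tests are MMD or HSIC permutation tests with $T=\sqrt V$ for the complete $V$, possibly pooled. They use a bound $\Delta$ on the change in any $T_b$ when one observation is replaced. We allow any such bound with $\Delta\le8\sqrt K/N$. This value itself is valid, since $\sqrt V$ is the norm of
\[
\frac1{N_1}\sum_i\phi(X_i)-\frac1{N_2}\sum_i\phi(Y_i)\qquad\text{or}\qquad\frac1N\sum_i\phi(X_i)\otimes\chi(Y_i)-\frac1{N^2}\sum_{i,j}\phi(X_i)\otimes\chi(Y_j).
\]
Each summand has norm at most $\sqrt K$, and under any permutation one observation enters at most a fraction $2/N$ of the summands in each average. The three pooling functions are $1$-Lipschitz for the supremum norm.

\paragraph{Privacy and robustness.}
Up to $r$ observations may have been replaced arbitrarily, and the comparison $T_b\ge T_0$ in \eqref{eq:test} becomes
\begin{equation}\label{eq:dp}
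T_b+\frac{2\Delta}\xi\zeta_b+\mu\ \ge\ T_0+\frac{2\Delta}\xi\zeta_0,
\end{equation}
with independent standard Laplace variables $\zeta_b$ and a margin $\mu\in[0,2r\Delta]$. The $(\varepsilon,\delta)$-private tests of \citet{dp} have $r=0$ and $\xi=\varepsilon+\log(1/(1-\delta))$. The robust tests of \citet{dc} have $\xi=\infty$ and $\mu=2r\Delta$. We set
\[
\tau=(r+t/\xi)/N,
\]
so that $\tau=0$ for all unconstrained tests.

\section{Power of the MMD, HSIC and KSD tests}
\label{sec:power}

\subsection{A power condition for both metrics}

\begin{theorem}\label{thm:main}
Assume \eqref{eq:AK}. In each framework, the test based on a design or complete U-statistic, with either applicable bootstrap, has type II error at most $\beta$ whenever
\[
\kd^2\ \ge\ C\,t\sqrt{AK}/\ND,
\]
where $C$ is an absolute constant.
\end{theorem}

\paragraph{Earlier proofs.}
The arguments in \citet[Appendix A]{schrab25} build on \citet{kbw}, \citet{agginc,mmdagg} and \citet{dp}. They concentrate the statistic, bound the bootstrap quantile given the data, concentrate that random bound, and pass to finitely many resamples. This is done separately for the two metrics. It calls on exponential inequalities for complete, incomplete and permuted U-statistics, for square-rooted V-statistics, and for Rademacher chaos. The sketch in Appendix A.7 there also has a gap: it applies Bernstein's inequality with range term $\log(1/\beta)/N$, although the core has range of order $\lambda^{-d}$.

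Other routes cover parts of Table~\ref{tab}. \citet{cheap} treat MMD and HSIC through variance and quantile bounds, using the Hanson--Wright inequality for exponential tails. \citet{maillard} derive the MMD metric rate from concentration of the bootstrap empirical process. \citet{hagrass} give a short derivation of the MMD Sobolev rate from variance and threshold bounds, with polynomial dependence on $1/\beta$.

\paragraph{The present proof.}
We compare the statistic with one resample, and we condition on the permutation instead of the data. The resampled statistic and the degenerate part of the observed one are then both controlled by the counting argument of Lemma~\ref{lem:count}. The only other probabilistic tools are the inequalities of Markov, Jensen, Minkowski and Cauchy--Schwarz. Borrowed ideas are credited where they are used.

\subsection{Uniform power under separation in the kernel metric}

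\begin{theorem}\label{thm:kernel}
Let all base kernels in $\Kc$ be bounded by $K$, and pool one of the statistics $U$, $V$, $\sqrt V$ over $\Kc$. There is a constant $C$, depending only on $K$, such that the test, or its private or robust version, has type II error at most $\beta$ whenever
\begin{align*}
\mean_{\kappa\in\Kc}\kd_\kappa&\ \ge\ C\bigl(\sqrt{t/\ND}+\tau\bigr)&&\text{for mean pooling,}\\
\max_{\kappa\in\Kc}\kd_\kappa&\ \ge\ C\bigl(\sqrt{(t+\log|\Kc|)/\ND}+\tau\bigr)&&\text{for max or fuse pooling.}
\end{align*}
\end{theorem}

This contains the rates of \citet[Sections 4.2, 5.2 and 6.2]{schrab25}. We list them for $|\Kc|=1$; the pooled ones follow by the same substitutions.

\paragraph{Standard testing.}
Here $\ND\asymp N$ and $\tau=0$, and the rate is $\sqrt{t/N}$.

\paragraph{Efficient testing.}
With $B$ blocks of $\lfloor n/B\rfloor\ge2$ units, $|\D|\asymp N^2/B$ and $g\asymp N/B$. Hence $\ND\asymp N/\sqrt B$, and the rate is $(t\sqrt B/N)^{1/2}\le\sqrt{Bt/N}$.

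\paragraph{Private and robust testing.}
The rates are $\sqrt{t/N}+t/(N\xi)$ and $\sqrt{t/N}+r/N$. \citet{dc} also obtain robustness by running the private test at level $\alpha e^{-r\varepsilon}$. This is the case $\mu=0$, $\xi=\varepsilon$, with $t+r\varepsilon$ in place of $t$. For $r\varepsilon\asymp t$, it has the same rate $\sqrt{t/N}+r/N$.

\subsection{Uniform power under separation in the L2 metric}

\paragraph{MMD and HSIC.}
Let $\kappa(z,z')=\lambda^{-d}G((z-z')/\lambda)$ on $\R^d$, with $G$ integrable and $\int G>0$. For HSIC, $k$ and $\ell$ each have this form and $d$ is the total dimension. The two reference laws have densities bounded by $M$, and $\psi$ is their difference. Set $\gamma=d/2$.

\paragraph{KSD.}
As in \citet[Appendix A.7]{schrab25}, let $k(x,y)=\lambda^{-d}G((x-y)/\lambda)$ with $G(x)=(1+\|x\|^2)^{-\sigma}$ and $\sigma\in(1/2,1)$, and let $\|\nabla\log p\|\le M$. The data have a continuously differentiable density $q\le M$, and $\psi=q\nabla\log p-\nabla q$. Set $\gamma=\min\{d+2,5d/2\}$.

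\paragraph{Sobolev regularity.}
In all cases we assume $\psi\in L^1\cap L^2$ and $\int\|\omega\|^{2s}\|\widehat\psi(\omega)\|^2\dd\omega\le M$, for some $s>0$. Bounded densities are a standing assumption in this literature \citep{albert,mmdagg}. \citet{schrab25} uses them through the bound $\E\,k(Z,Z')^2\lesssim\lambda^{-d}$.

\begin{theorem}\label{thm:L2}
There is a constant $C$, depending only on $G,M,s,d$, such that for all $\lambda\in(0,1]$ the tests of Theorem~\ref{thm:main}, and the private and robust tests with a single base kernel, have type II error at most $\beta$ whenever
\begin{equation}\label{eq:L2}
\|\psi\|_{L^2}^2\ \ge\ C\Bigl(\lambda^{2s}+\frac t{\ND\lambda^\gamma}+\frac{\tau^2+\tau/\sqrt N}{\lambda^d}\Bigr).
\end{equation}
\end{theorem}

The rates of \citet[Sections 4.3, 5.3 and 6.3]{schrab25} follow by choosing $\lambda$. Our assumptions force $\|\psi\|_{L^2}\lesssim1$, by \eqref{eq:bias} below with $\lambda=1$. So there is nothing to prove when the prescribed bandwidth is $1$ or more.

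\paragraph{Standard and efficient testing.}
Take any $\gamma'\ge\gamma$ and any $x\in(0,1)$ with $x\gtrsim t/\ND$. For $\lambda\asymp x^{1/(2s+\gamma')}$, the second term of \eqref{eq:L2} is at most a constant times the first. The test is therefore powerful when
\begin{equation}\label{eq:x}
\|\psi\|_{L^2}\gtrsim x^{s/(2s+\gamma')}.
\end{equation}
Table~\ref{tab} is the case $x=t/\ND$, $\gamma'=\gamma$. With $N'=|\D|/N$, or $N'=N$ for complete statistics, the bandwidths and rates of \citet{schrab25} are the cases
\begin{equation}\label{eq:choices}
\begin{aligned}
x&=\log(1/\alpha)\log(1/\beta)/N', &\gamma'&=d/2 &&\text{for MMD and HSIC},\\
x&=\log(1/\alpha)\log(1/\beta)/\sqrt{N'}, &\gamma'&=5d/2 &&\text{for KSD}.
\end{aligned}
\end{equation}
The HSIC permutation test needs no condition $s\ge d/4$, which answers the first open problem of \citet[Section 7]{schrab25}.

\paragraph{Aggregated testing.}
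Aggregate the bandwidths $2^{-j}$, $1\le j\le J$, with weights $w_j=6/(\pi^2j^2)$ and $J\ge(2/d)\log_2(1/x)$. This test does not depend on $s$. The index $j=\lceil\log_2(1/x)/(2s+\gamma')\rceil$ is at most $J$, has $2^{-j}\asymp x^{1/(2s+\gamma')}$, and satisfies
\[
t+\log(1/w_j)\lesssim t+\log\log(e/x).
\]
Apply Theorem~\ref{thm:L2} at level $\alpha w_j$. It gives the rate \eqref{eq:x} for every $s>0$, provided that $x\gtrsim(t+\log\log(e/x))/\ND$. This holds for $x=(t+\log\log\ND)/\ND$, and also for \eqref{eq:choices} with $N'$ replaced by $N'/\log\log N'$. As usual, the iterated logarithms are assumed to be at least $1$.

\paragraph{Private and robust testing.}
The bandwidth
\[
\lambda=\max\bigl\{(t/N)^{2/(4s+d)},\ (\tau/\sqrt N)^{1/(2s+d)},\ \tau^{2/(2s+d)}\bigr\}
\]
makes the first term of \eqref{eq:L2} dominant, so the rate is $\lambda^s$. Under privacy it equals
\[
\max\Bigl\{\Bigl(\frac tN\Bigr)^{2s/(4s+d)},\ \Bigl(\frac t{N^{3/2}\xi}\Bigr)^{s/(2s+d)},\ \Bigl(\frac t{N\xi}\Bigr)^{2s/(2s+d)}\Bigr\}.
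\]
These are the low, mid and high privacy rates, now with the logarithmic dependence on $\beta$ conjectured in \citet[Appendix A.11]{schrab25}.

\section{Open problems}
\label{sec:open}

\begin{enumerate}
\item Find the sharp dependence of the $L^2$ rates on $t$ and on the design. We do not claim that either is optimal.
\item Control the level of the KSD test as $\lambda\to0$, and find the optimal exponent. Our KSD results concern power only.
\item Extend the argument to normalised pooling, where each statistic is divided by a random quantity.
\end{enumerate}

\appendix
\section{Proofs}
\label{sec:proofs}

Appendix~\ref{a:one} reduces power to a comparison of $T_0$ with $T_1$. Appendix~\ref{a:count} contains the counting argument, and Appendix~\ref{a:main} deduces Theorem~\ref{thm:main}. Appendices~\ref{a:kernel} and~\ref{a:L2} specialise to the two metrics. We repeatedly use Markov's inequality in the form
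\begin{equation}\label{eq:markov}
\P\bigl(|X|>e\|X\|_m\bigr)\le e^{-m}.
\end{equation}

\subsection{Reduction to one resample}
\label{a:one}

Applying Markov's inequality to the count in \eqref{eq:test} is a known device, used for instance by \citet{bks}. \citet[Lemma 1]{dc} compare with one resample to prove consistency. The step costs a factor $1/\alpha$ in probability, which \eqref{eq:markov} turns into an additive $\log(1/\alpha)$.

\begin{lemma}\label{lem:one}
Let $\eta=96\sqrt K\,\tau$. If the statistics computed on uncorrupted data satisfy $\P(T_0-T_1\le\eta)\le2e^{-t-2}$, then the type II error is at most $\beta$.
\end{lemma}

\begin{proof}
Corruption moves each statistic by at most $r\Delta$. Suppose that resample $b$ is counted in \eqref{eq:dp} and that $|\zeta_0|,|\zeta_b|\le t+2$. Then the uncorrupted statistics satisfy
\[
T_0-T_b\le4\Delta\bigl(r+(t+2)/\xi\bigr)\le\eta.
\]
Since $\P(|\zeta_b|>t+2)=e^{-t-2}$, each resample is counted with probability at most $4e^{-t-2}\le\alpha\beta/2$. For unconstrained tests this is immediate, as $\eta=0$. The test fails to reject only if the count is at least $\lfloor\alpha(R+1)\rfloor\ge\alpha R/2$. By Markov's inequality, this has probability at most $\beta$.
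\end{proof}

\subsection{The counting argument}
\label{a:count}

For an even integer $m\ge2$, put
\[
\rho=m\sqrt{AK}/\ND.
\]
The definition of $\ND$ and the inequality $A\le K$ give
\begin{equation}\label{eq:rho}
m^2K/|\D|\le\rho^2/A,\qquad mgA/|\D|\le\rho.
\end{equation}
We build up an $m$-th moment one factor at a time, as \citet{jor} do for subgraph counts. A weight on the number of distinct indices, in the manner of Rankin's trick, records the cancellation. For independent units, bounds of this kind can also be derived from the much deeper inequality of \citet{glz}. In unions and inclusions, a pair $\ee\in\D$ stands for the set of its two indices.

\begin{lemma}\label{lem:count}
Assume $\rho\le A$, let $c\ge1$, and let $(H_\ee)_{\ee\in\D}$ be random variables with $|H_\ee|\le K$. Suppose that every index set $I$ lies in a set $I^+$ with $|I^+|\le c|I|$ such that
\begin{equation}\label{eq:fresh}
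\E\bigl[\,|H_\ee|\ \big|\ (H_{\ee'})_{\ee'\subseteq I}\bigr]\le A\qquad\text{whenever }\ee\not\subseteq I^+.
\end{equation}
Then $\|\mean_\ee|H_\ee|\|_m\le7c^2A$. Suppose also that $\E[H_{\ee_1}\cdots H_{\ee_m}]=0$ whenever some index occurs exactly once in $\ee_1,\dots,\ee_m$. Then $\|\mean_\ee H_\ee\|_m\le7c^2\rho$.
\end{lemma}

\begin{proof}
For $\theta\in(0,1]$, let $M_0=1$ and
\[
M_j=\frac1{|\D|^j}\sum_{\ee_1,\dots,\ee_j\in\D}\theta^{|\ee_1\cup\dots\cup\ee_j|}\ \E|H_{\ee_1}\cdots H_{\ee_j}|.
\]
Fix a term with $j<m$ and let $I=\ee_1\cup\dots\cup\ee_j$, so that $|I^+|\le2cm$. Append one more pair.
\begin{itemize}
\item At most $(2cm)^2$ pairs have both indices in $I^+$. Each multiplies the term by at most $K$.
\item At most $2cmg$ pairs have exactly one index in $I^+$. By \eqref{eq:fresh}, each multiplies it by at most $\theta A$.
\item At most $|\D|$ pairs have no index in $I^+$. By \eqref{eq:fresh}, each multiplies it by at most $\theta^2A$.
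\end{itemize}
With \eqref{eq:rho}, this gives $M_{j+1}\le(4c^2\rho^2/A+2c\rho\theta+\theta^2A)M_j$. Hence, for $\rho/A\le\theta\le1$,
\[
M_m\le(7c^2\theta^2A)^m.
\]
The first claim is the case $\theta=1$. For the second, expand $\E(\mean_\ee H_\ee)^m$. In a non-zero term every index present occurs at least twice, so there are at most $m$ distinct indices. The moment is therefore at most $\theta^{-m}M_m\le(7c^2\theta A)^m$. Take $\theta=\rho/A$.
\end{proof}

\subsection{Proof of the power condition}
\label{a:main}

Let $\bar U$ be the statistic $U$ with $\bar h$ in place of $h$, and without bootstrap signs. Set
\[
F=\bigl(\tfrac12\kd^2-U_0\bigr)_++|U_1|,\qquad\text{so that}\qquad U_0-U_1\ge\tfrac12\kd^2-F.
\]

\begin{proposition}\label{prop}
If $\rho\le A$, then $\|F\|_m\lesssim\rho$ and $\|\bar U_0+\bar U_1\|_m\lesssim A$, with absolute constants.
\end{proposition}

The averaging step below goes back to \citet{hoeffding}. Its combination with random swaps follows \citet[Section 6]{kbw}.

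\begin{proof}
\textbf{Complete statistics.}
A complete U-statistic is the average of the full design statistic over all reorderings of the sample (of each sample, for MMD). A reordering preserves the law of the data and the law of the uniformly permuted data. By convexity and Minkowski's inequality, it suffices to treat design statistics.

\medskip\noindent\textbf{Resampled statistic.}
Let $W_i^\pi$ be the units after a permutation $\pi$. Swapping the two points of a unit (its two $Y$'s, for HSIC) changes the sign of $\Phi(W_i^\pi)$. A uniform permutation composed with independent random swaps is still uniform. So $U_1$ has the law of
\[
\mean_{(i,j)\in\D}\epsilon_i\epsilon_j\,h(W_i^\pi,W_j^\pi),
\]
where the signs are independent of $\pi$ and of the data. The wild bootstrap is the case $\pi=\mathrm{id}$.

Fix $\pi$. We apply Lemma~\ref{lem:count} to $\epsilon_i\epsilon_jh(W_i^\pi,W_j^\pi)/4$ and to $\bar h(W_i^\pi,W_j^\pi)/4$. The signs provide the cancellation hypothesis for the first family. For \eqref{eq:fresh}, it is enough to find $I^+$ such that
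\begin{equation}\label{eq:check}
\E\bigl[\bar h(W_i^\pi,W_j^\pi)\ \big|\ (W_l^\pi)_{l\in I}\bigr]\le4A\qquad\text{whenever }j\notin I^+\text{ and }i\ne j.
\end{equation}
For MMD and KSD, the units are independent and each of their points follows a reference law. So \eqref{eq:AK} gives \eqref{eq:check} with $I^+=I$.

For HSIC, call two units neighbours if they use a common observation $Z_u$. A unit uses at most four observations, and each observation serves at most two units. So a unit has at most four neighbours. Let $I^+$ consist of the units within distance two of $I$; then $|I^+|\le17|I|$. Each of the sixteen terms of $\bar h(W_i^\pi,W_j^\pi)$ has the form
\[
\tfrac14\,|k(X_u,X_v)\,\ell(Y_{u'},Y_{v'})|,\qquad u\ne v,\quad u'\ne v',
\]
where $X_u,Y_{u'}$ come from unit $i$ and $X_v,Y_{v'}$ from unit $j$. Whatever the indices $v$ and $v'$, the pair $(X_v,Y_{v'})$ follows a reference law. There are two cases.
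\begin{itemize}
\item If $i$ and $j$ are not neighbours, then $W_j^\pi$ is independent of $(W_l^\pi)_{l\in I\cup\{i\}}$. Integrating out $(X_v,Y_{v'})$ bounds the term by $A/4$.
\item If they are neighbours, both are at distance at least two from $I$, so the conditioning can be dropped. Exchanging $u'$ and $v'$ if needed, by symmetry of $\ell$, we may assume that $\{u,u'\}$ and $\{v,v'\}$ are disjoint. Integrating out $(X_v,Y_{v'})$ again gives at most $A/4$.
\end{itemize}
This proves \eqref{eq:check}. The resulting bounds hold for every $\pi$, including the identity. Hence $\|U_1\|_m\lesssim\rho$ and $\|\bar U_0\|_m+\|\bar U_1\|_m\lesssim A$.

\medskip\noindent\textbf{Observed statistic.}
Let $f(w)=\E\,h(w,W_1)$. Then $|f|\le4A$ and $\E f(W_1)=\kd^2$. With $\tilde h(w,w')=h(w,w')-f(w)-f(w')+\kd^2$, Hoeffding's decomposition reads
\[
U_0=\kd^2+S+\mean_{(i,j)\in\D}\tilde h(W_i,W_j),\qquad S=\sum_i\frac{g_i}{|\D|}\bigl(f(W_i)-\kd^2\bigr).
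\]
The function $\tilde h$ has mean zero in each argument, and $|\tilde h|\le|h|+12A$. By \eqref{eq:core}, Lemma~\ref{lem:count} applies to $\tilde h(W_i,W_j)/16$ with $I^+=I$. So the last term of the decomposition has $\|\cdot\|_m\lesssim\rho$.

It remains to bound $S$ from below. Write $f_i=f(W_i)$. By Cauchy--Schwarz, then $|f_1f_2|\le(f_1^2+f_2^2)/2$ and \eqref{eq:core} (Schur's test),
\[
\E f_1^2=\bigl\langle\E[f_1\Phi(W_1)],\,\E\Phi(W_1)\bigr\rangle\le\kd\sqrt{\E[f_1f_2\,h(W_1,W_2)]}\le\kd\sqrt{4A\,\E f_1^2}.
\]
Thus $\E f_1^2\le4A\,\kd^2$. Put $\Lambda=8gA/|\D|$. The summands of $S$ are independent, centred and bounded by $\Lambda$. Since $\sum_ig_i^2\le2g|\D|$, their variances add up to at most $\Lambda\,\kd^2$. From $e^x\le1+x+x^2$ on $[-1,1]$ we get $\E e^{-S/(2\Lambda)}\le e^{\kd^2/(4\Lambda)}$, and so
\[
\P\bigl(-S-\tfrac12\kd^2>2\Lambda x\bigr)\le e^{-x}\qquad\text{for all }x\ge0.
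\]
Integrating and using \eqref{eq:rho} gives $\|(-S-\frac12\kd^2)_+\|_m\le2\Lambda m\le16\rho$. With the decomposition, $\|(\frac12\kd^2-U_0)_+\|_m\lesssim\rho$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $m$ be the least even integer with $m\ge t+2$, so that $m\le5t$. The hypothesis and \eqref{eq:core} give $C\rho/5\le\kd^2\le4A$, so $\rho\le A$ if $C\ge20$. By Proposition~\ref{prop} and \eqref{eq:markov}, $F\lesssim\rho$ with probability at least $1-e^{-t-2}$. For $C$ large, on this event $U_0-U_1\ge\frac12\kd^2-F>0$. Lemma~\ref{lem:one} concludes.
\end{proof}

\subsection{Proof of kernel separation}
\label{a:kernel}

\begin{proof}[Proof of Theorem~\ref{thm:kernel}]
Take $A=K$, so that $\rho=mK/\ND$. Let $m$ be the least even integer that is at least $t+2$ for mean pooling, or at least $t+2+\log|\Kc|$ for max and fuse pooling. As $\kd_\kappa^2\le4K$, the hypothesis with $C$ large implies $\rho\le A$.

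Let $a=1$ for the statistics $U$ and $V$, and $a=1/2$ for $\sqrt V$. For each $\kappa$, let $F_\kappa$ be the variable $F$, increased by the bound in \eqref{eq:UV}. Then $\|F_\kappa\|_m\lesssim\rho$ by Proposition~\ref{prop}, and
\[
T_0^\kappa\ge\tfrac12\kd_\kappa^{2a}-F_\kappa^a,\qquad T_1^\kappa\le F_\kappa^a.
\]
Let $\kd_*$ and $F_*$ be the means over $\Kc$ for mean pooling, and the maxima otherwise. In both cases $\|F_*\|_m\lesssim\rho$. For the mean this is Minkowski's inequality. For the maximum it follows from $\E F_*^m\le\sum_\kappa\E F_\kappa^m$ and $|\Kc|^{1/m}\le e$.

Pool the two inequalities above, using Jensen's inequality for the mean. This gives
\[
T_0-T_1\ge\tfrac12\kd_*^{2a}-2F_*^a-(m/N)^a.
\]
The last term is needed only for fuse, where $\nu^{-1}\log|\Kc|\le\min(1,m/N)\le(m/N)^a$. By \eqref{eq:markov}, $F_*\lesssim\rho$ with probability at least $1-e^{-t-2}$. For $C$ large, the right-hand side then exceeds $\eta=96\sqrt K\,\tau$; recall that $\tau=0$ unless $a=1/2$. Lemma~\ref{lem:one} concludes.
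\end{proof}

\subsection{Proof of L2 separation}
\label{a:L2}

The frequency cut-off below is the one used by \citet{liyuan} and \citet{hagrass}. The expression of the KSD through $\psi$ is from \citet{liu}. Comparing $V$ with $U$ for the private tests follows \citet{dp}.

\begin{proof}[Proof of Theorem~\ref{thm:L2}]
\textbf{Values of $A$ and $K$.}
For MMD and HSIC, \eqref{eq:AK} holds with $K=G(0)\lambda^{-d}$ and $A=\min(K,M\|G\|_{L^1})$. For KSD, the first and second derivatives of $G$ are bounded by a constant times $G$, so $|\kappa|\lesssim\lambda^{-2}k$. We may thus take $A=K\lesssim\lambda^{-d-2}$. When $d=1$, $G$ is integrable and we may take $A\lesssim\lambda^{-2}$ instead. In every case,
\begin{equation}\label{eq:AKvalue}
\sqrt{AK}\lesssim\lambda^{-\gamma}.
\end{equation}

\medskip\noindent\textbf{Sobolev control.}
In all three frameworks,
\begin{equation}\label{eq:conv}
\kd^2=\iint\lambda^{-d}\,G\Bigl(\frac{x-y}\lambda\Bigr)\,\psi(x)^\top\psi(y)\dd x\dd y.
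\end{equation}
For KSD this is an integration by parts in each variable. It is valid because $q$ and $\nabla q=q\nabla\log p-\psi$ are integrable, while $k$ and its derivatives are bounded.

To bound \eqref{eq:conv} from below, we may assume that $G$ is integrable with $\int G>0$. Indeed, the KSD profile is the mixture of Gaussian kernels $\Gamma(\sigma)^{-1}\int_0^\infty u^{\sigma-1}e^{-u}e^{-u\|x\|^2}\dd u$. Discarding the part $u<1$ makes it integrable and can only decrease \eqref{eq:conv}.

Now $\widehat G$ is non-negative, continuous and positive at $0$. So $\widehat G\ge c_1>0$ on a ball of radius $c_2>0$ about the origin. By Plancherel's identity and the Sobolev condition,
\begin{equation}\label{eq:bias}
\kd^2=\frac1{(2\pi)^d}\int\widehat G(\lambda\omega)\|\widehat\psi(\omega)\|^2\dd\omega\ \ge\ c_1\bigl(\|\psi\|_{L^2}^2-M(\lambda/c_2)^{2s}\bigr).
\end{equation}
For U-statistics, the result follows from \eqref{eq:AKvalue}, \eqref{eq:bias} and Theorem~\ref{thm:main}.

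\medskip\noindent\textbf{Diagonal terms.}
For the private and robust tests we need a refinement of \eqref{eq:UV}. As the kernels are constant on the diagonal, the diagonal terms cancel in $V_0-V_1$:
\begin{equation}\label{eq:diag}
\bigl|(V_0-V_1)-(U_0-U_1)\bigr|\lesssim(\bar U_0+\bar U_1)/N.
\end{equation}
To see this for MMD, let $a_X$ and $a_Y$ be the averages of $k$ over distinct pairs within each sample. Then $V-U=(K-a_X)/N_1+(K-a_Y)/N_2$ and $|a_X|+|a_Y|\le\bar U$.

For HSIC, write $k_{ij}=k(X_i,X_j)$ and $\ell_{ij}=\ell(Y_i,Y_j)$. Let $a_2,a_3,a_4$ be the averages of $k_{ij}\ell_{ij}$, $k_{ij}\ell_{iu}$, $k_{ij}\ell_{uv}$ over distinct indices. Expanding the core gives $U=a_2-2a_3+a_4$ and $|a_2|+2|a_3|+|a_4|\le\bar U$, while
\[
V=\frac1{N^2}\sum_{i,j}k_{ij}\ell_{ij}-\frac2{N^3}\sum_{i,j,u}k_{ij}\ell_{iu}+\frac1{N^4}\sum_{i,j,u,v}k_{ij}\ell_{uv}.
\]
The terms containing a diagonal entry of $k$ or $\ell$ add up to a function of $\sum_{i\ne j}k_{ij}$ and $\sum_{i\ne j}\ell_{ij}$. Permuting the $Y$'s leaves this function unchanged. The other terms add up to a combination of $a_2,a_3,a_4$ with coefficients $(1,-2,1)+O(1/N)$. This proves \eqref{eq:diag}.

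\medskip\noindent\textbf{Private and robust tests.}
Take $m$ as in the proof of Theorem~\ref{thm:main}. By \eqref{eq:L2}, \eqref{eq:AKvalue} and \eqref{eq:bias},
\[
\kd^2\ge C'\bigl(\rho+K\tau^2+K\tau/\sqrt N\bigr),
\]
where $C'$ can be made as large as we wish by increasing $C$. In particular $\rho\le A$. By Proposition~\ref{prop} and \eqref{eq:markov}, with probability at least $1-2e^{-t-2}$ we have both $F\lesssim\rho$ and $\bar U_0+\bar U_1\lesssim A$. On this event, \eqref{eq:diag}, \eqref{eq:UV} and $A/N\le\rho$ give
\[
V_0-V_1\ge\tfrac12\kd^2-O(\rho),\qquad V_1\lesssim\rho+K/N.
\]
With $\eta=96\sqrt K\,\tau$, the second bound yields $\eta^2+2\eta\sqrt{V_1}\lesssim\rho+K\tau^2+K\tau/\sqrt N$. For $C'$ large, it follows that $V_0-V_1>\eta^2+2\eta\sqrt{V_1}$, that is, $\sqrt{V_0}-\sqrt{V_1}>\eta$. Lemma~\ref{lem:one} concludes.
\end{proof}

\end{document}
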